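# LOCAL MAXIMA OF NORMAL MIXTURE SIEVES WITH SMALL WEIGHTS AND INDIVIDUAL COVARIANCES

Claude

*Autonomous unpublished manuscript*

**Abstract**—The consistency argument for adaptive mixtures (Priebe and Marchette, *Pattern Recognition* **26**, 771–785 (1993)) assumes that a good local maximum of the likelihood is reached. We show that, when the weights are small and each term has its own fitted covariance, local optimization suffices in two senses. On the line, let the true density be positive, with Lipschitz score and Gaussian-type tails. For large $m$, every local maximum of the population likelihood of $m$ equally weighted terms then has Kullback–Leibler error at most $m^{-1/500}$, with no constraint on means or variances. In any dimension, let the density have finite Fisher information and finite moments of all orders. Consider sample fits with at most $n^{1-\beta}$ terms, weights in $[n^{-1},n^{-\beta}]$, a slowly vanishing covariance floor and average log likelihood bounded below. If no single term can be improved by a move of relative size $n^{-o(1)}$, one update of the weights gives a strongly $L_1$ consistent estimate. Examples show that the first result fails for free weights and, in its uniform form, in the plane.

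Density estimation  Mixture model  Method of sieves  Local maxima  EM algorithm  Heat equation

## 1. INTRODUCTION

Consistency theorems obtained by the method of sieves[2] concern the global maximum of the likelihood, while algorithms such as EM[3] search locally. Priebe and Marchette[1] met this gap in their study of adaptive mixtures, in which the number of normal terms grows and each term has its own variance. Their Theorem 4 assumes that the estimate is carried close to a good maximum. Their Note 2 observes that the assumption is unnecessary if all local maxima are good, and they go on to predict that local maxima approach the global one as terms are added.

Later work on local maxima has mainly treated a known common covariance and a true density that is itself a finite mixture. Answering a question of Srebro,[4] Jin *et al.*[5] found arbitrarily bad local maxima with three equally weighted terms. Chen *et al.*[6] described the local maxima for separated clusters and any number of fitted terms. Zhou *et al.*[7] proved that gradient EM with surplus terms and a random start recovers well-separated clusters. Balanov and Bendory[8] showed that on the line, with known common variance, free weights remove all spurious population maxima once enough terms are fitted. For fitted covariances, Fukumizu *et al.*[9] studied the saddle points produced by duplicating a term.

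In this paper every covariance is fitted, and the true density need not be a finite mixture. We prove two results.

* On the line, the prediction of reference [1] holds for equal weights. For positive densities with Lipschitz score and Gaussian-type tails, all local maxima of the population likelihood converge to the truth at a polynomial rate (Theorem 1).
* In every dimension, with full covariance matrices, the sample likelihood needs only to be optimized one term at a time, over neighborhoods that shrink to a point (Theorem 2). This requires finite Fisher information and moments, small weights, a covariance floor, a lower bound on the likelihood and a final update of the weights.

The proofs draw on Lindsay's gradient function[10] and on the heat equation satisfied by the normal kernel.[11] Zeros of heat flows were counted for mixtures by Kalai *et al.*,[12] and Polyanskiy and Wu[13] bounded the number of terms of an estimate by counting zeros of an analytic function. We also use Moser's logarithmic energy method,[14] Stein's method[15] and a theorem of Kane on designs.[16]

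Section 2 fixes the setting, and Section 3 contains the theorems and proofs. Section 4 gives two examples that limit them. In particular, the prediction is false when the weights are free.

## 2. MIXTURE SIEVES

Let $f$ be the true density and let

$$g=\sum_{j=1}^m\pi_j\phi_j ,$$

where $\phi_j=\phi(\cdot\,;\mu_j,\Sigma_j)$ is a normal density. On the line we write $\Sigma_j=\sigma_j^2$. The sieve $S_m^3$ of reference [1] has $\pi_j=1/m$, $|\mu_j|\le\tau_m$ and $\delta_m\le\sigma_j^2\le\gamma_m$. The sieve $S_m^4$ also lets the weights vary.

Let $P_n$ be the empirical measure of $n$ independent observations from $f$. Put

$$\ell(g)=\int f\log g,\qquad \ell_n(g)=P_n\log g,\qquad J(f,g)=\int f\log(f/g).$$

Local maxima are taken with respect to the parameters and need not be strict. Each parameter derivative of $\log g$ is bounded, locally uniformly, by a polynomial in $x$. We may therefore differentiate under the integral.

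Define

$$\nu=f/g,\qquad p_j=\pi_j\phi_j/g,\qquad w_j=\int fp_j,\qquad Q_j=fp_j/w_j,\qquad z_j=\Sigma_j^{-1/2}(x-\mu_j).$$

Thus $f=\sum w_jQ_j$. We write $E_j$ for expectation under $Q_j$. The same objects formed with $P_n$ in place of $f$ are $\hat w_j,\hat Q_j,\hat E_j$. One EM update of the weights turns $g$ into

$$g^+=\sum_j\hat w_j\phi_j .$$

On the line, $g$ is stationary for $\ell$ in the means and variances exactly when, for all $j$,

$$E_jz_j=0,\quad E_jz_j^2=1;\qquad\text{that is,}\qquad\int\nu\phi_j'=\int\nu\phi_j''=0. \tag{1}$$

The gradient function $D(\mu,v)=\int\phi(x;\mu,v)\nu(x)\,dx$ satisfies $D_v=\frac12D_{\mu\mu}$. With $He_k$ the Hermite polynomials,

$$\partial_\mu^kD(\mu_j,\sigma_j^2)=(w_j/\pi_j)\,\sigma_j^{-k}E_jHe_k(z_j). \tag{2}$$

The *order* $r_j$ of term $j$ is the least $k\ge1$ with $E_jHe_k(z_j)\ne0$. At a stationary point $r_j\ge3$. The order is finite unless $g=f$, since otherwise $Q_j=\phi_j$ and $\nu$ is constant.

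For Theorem 1 we use the class $\mathscr F=\mathscr F(c_0,C_0)$ of positive $C^2$ densities whose score $s=f'/f$ satisfies

$$|s'|\le C_0,\qquad xs(x)\le-c_0x^2\quad\text{for }|x|\ge C_0 .$$

For suitable constants, $\mathscr F$ contains any given finite normal mixture, or any given convolution of a normal density with a compactly supported law. Its members satisfy $|s|\le C(1+|x|)$ and $ce^{-Cx^2}\le f\le Ce^{-cx^2}$.

For $f\in\mathscr F$ the maximum of $\ell$ over $m$ equally weighted terms is attained. Indeed, $\int fg\le\sup f$, so $\log^+g$ is uniformly integrable under $f$. By Fatou's lemma, terms that degenerate along a maximizing sequence contribute nothing in the limit. Replacing them by proper terms would then increase $\ell$ strictly.

## 3. RESULTS

Until the end of Corollary 1, $f\in\mathscr F$, the weights are $1/m$, and $m$ is large. In the lemmas $g\ne f$ is a stationary point of $\ell$. The constants $c,C$ depend only on $c_0,C_0$, and $L$ denotes any quantity bounded by $C(\log m)^C$. All three may change from line to line. Put

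$$y=g'/g=-\sum_jp_jz_j/\sigma_j,\qquad q=y-s,\qquad G=\log^+(1/g).$$

Then $\nu'=-\nu q$. Chebyshev's inequality and (1) give

$$w_j\le\tfrac43\int_{|z_j|\le2}fp_j. \tag{4}$$

We first show that stationarity alone confines the terms and makes $g$ regular.

*Lemma 1.* For every $j$, $\sigma_j^2\le C\log m$.

*Proof.* Since $Q_j\le f/w_j$, Jensen's inequality gives $\exp(c(\mu_j^2+\sigma_j^2))\le E_je^{cx^2}\le C/w_j$. We have $g\le2$ on at least half of $[0,1]$, so $w_j\ge(c/m)\min_{[0,1]}\phi_j$. Therefore

$$\mu_j^2+\sigma_j^2\le C\{\log m+\log^+\sigma_j+(1+\mu_j^2)/\sigma_j^2\}.$$

If $\sigma_j^2\ge2C$, the term in $\mu_j^2$ on the right is absorbed by the left side, and the claim follows. ∎

*Lemma 2.* (a) Let $A\ge1$, and let $I$ be an interval of length $\lambda\le1$ with middle half $I'$. Suppose that $|s|\le1/(A\lambda)$ within distance $4A\lambda$ of its center. With $K=1+\log(1/\lambda)+\sup_IG$,

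$$\lambda\int_{I'}y^2\le C(AK+K^2/A^2).$$

(b) If $|x-t|\le c/(1+|t|)$, then $G(x)\le4G(t)+C\log(2+|t|)$.

*Proof.* (a) Write $\langle\cdot\rangle$ for the average over $I$. Let $Z=\sum p_j(1+z_j^2)$, and let $\tilde g$ be $g$ with all variances doubled. Since $\sum p_je^{z_j^2/4}=\sqrt2\,\tilde g/g$, Jensen's inequality gives $Z\le CK+4B$ on $I$, where $B=\log^+(\lambda\tilde g)$. As $\langle B^2\rangle\le\langle\lambda\tilde g\rangle\le1$, we have $\langle Z^2\rangle\le CK^2$.

Call a term *near* if $\sigma_j$ and $\operatorname{dist}(\mu_j,I)$ are both less than $A\lambda$. Let $Z_1$ be the part of $Z$ due to near terms. For these terms the range of integration in (4) lies within $4A\lambda$ of the center, where $f$ is constant up to a bounded factor. Since $\int fp_j(1+z_j^2)=2w_j$, we get $\langle Z_1\rangle\le CA$. Then $\langle Z_1^2\rangle\le CK\langle Z_1\rangle+4\langle Z_1B\rangle$ yields $\langle Z_1^2\rangle\le CAK$.

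Let $b(x)$ be the distance from $x$ to the complement of $I$, and let $b_j=b(\mu_j)$. If $b_j<4\sigma_j$, put $\eta_j=0$. Otherwise let $\eta_j$ equal $b_j^2$ for $|x-\mu_j|\le b_j/4$, vanish for $|x-\mu_j|\ge b_j/2$, and be linear in between.

In the second case $\phi_j''\ge0$ wherever $\eta_j<b_j^2$, so $\int\nu\eta_j\phi_j''\le0$ by (1). Hence

$$-\int\nu'\eta_j\phi_j'\le\int\nu\eta_j'\phi_j'\le16\int_I\nu z_j^2\phi_j .$$

Such terms are near. Summing over all $j$,

$$\int fb^2yq=-\int\nu'b^2g'\le\int_If|q|\sum_jp_j|b^2-\eta_j|\frac{|z_j|}{\sigma_j}+16\int_IfZ_1. \tag{5}$$

We claim that $|b^2-\eta_j||z_j|/\sigma_j\le Cb(1+z_j^2)$ on $I$. There are three cases.

* If $\eta_j\equiv0$, use $b\le\sigma_j(4+|z_j|)$.
* If $\eta_j\not\equiv0$ and $|x-\mu_j|\le b_j/4$, use $|b^2-b_j^2|\le Cb|x-\mu_j|$.
* Otherwise, use $\eta_j\le4b^2$ and $b\le5|x-\mu_j|$.

For a term that is not near, $\eta_j\equiv0$ and $\lambda/\sigma_j\le\max(1,|z_j|)/A$, so the bound improves by a factor $A$. The sum in (5) is thus at most $Cb(Z_1+Z/A)$. Since $b|s|\le1$, Young's inequality gives

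$$\langle b^2y^2\rangle\le C\langle1+Z_1^2+Z^2/A^2\rangle\le C(AK+K^2/A^2).$$

Finally, $b\ge\lambda/4$ on $I'$.

(b) By (a), the oscillation of $\log g$ on $I'$ is at most $CA^2+CK/A$. Fix $A$ so that $C/A\le1/8$. Let $\varrho=c/(1+|t|)$, with $c$ so small that (a) applies to every interval within distance $\varrho$ of $t$.

Let $M_i$ be the supremum of $G$ on $|x-t|\le\varrho(1-2^{-i})$. Taking for $I'$ the two intervals added at step $i$, we obtain

$$M_i\le M_{i-1}+M_{i+1}/8+C+\log(1/\varrho)+i.$$

The sum $S=\sum_{i\ge1}2^{-i}M_i$ is finite, and so satisfies $S\le M_0/2+3S/4+C+\log(1/\varrho)$. Since $M_1\le2S$ and $M_0=G(t)$, this proves (b). ∎

*Lemma 3.* We have $\max|\mu_j|\le L$ and $\max\sigma_j\ge1/L$. Moreover, for all $x$,

$$G(x)\le L(1+x^2),\qquad\int_x^{x+1}q^2\le L(1+|x|)^C. \tag{6}$$

*Proof.* Reflecting if necessary, let $R=\max|\mu_j|=\max\mu_j$, and put $\lambda=c/(1+R)$. Lemma 1 gives $g(R)\ge c/(m\sqrt{\log m})$. By Lemma 2(b),

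$$G\le C\log(m(2+R))\quad\text{on }[R,R+\lambda]. \tag{7}$$

All means are at least $\lambda$ away from $R+\lambda$. So (7) forces $\max\sigma_j\ge c\lambda/\sqrt{\log(m(2+R))}$.

Once $R\le L$ is known, this gives $\max\sigma_j\ge1/L$. The widest term then yields the first bound in (6), and Lemma 2(a) with $A=1$ yields the second. It remains to bound $R$, and we may assume $R\ge C\log m$.

Choose $t\le C$ with $g(t)\le1$ and with $s(x)\le-\max(1,c_0x)$ for $x\ge t$. Let $\eta$ vanish outside $[t,R+\lambda]$, equal 1 on $[t,R]$, and fall linearly to 0 on $[R,R+\lambda]$. Put $\xi=\eta/f$. By (1) and (7),

$$\sum_j\int fp_j\{\xi(x)-\xi(\mu_j)\}\frac{z_j}{\sigma_j}\,dx=-\int\eta y=\log g(t)-\frac1\lambda\int_R^{R+\lambda}\log g\le C\log(mR). \tag{8}$$

We bound the left side from below.

*The range $x\le R$.* Here $\xi$ is nondecreasing, so each integrand is nonnegative. On $[t,R]$ we have $f(x)|\xi(x)-\xi(\mu_j)|\ge\frac12\min(1,|x-\mu_j|)$. Put $\kappa=c/\log m$. By Lemma 1, the $j$th integrand is at least $cp_j/\log^2m$ wherever $|z_j|\ge\kappa$.

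We claim that

$$\int_t^R\sum_jp_j1\{|z_j|<\kappa\}\,dx\le1+(R-t)/2 .$$

Terms with $\sigma_j\le m^{-2}$ contribute at most 1. Divide the others into $O(\log m)$ classes $\sigma\le\sigma_j<2\sigma$. Fix a class and a cell of length $\sigma$, and suppose that $N$ of the intervals $\{|z_j|<\kappa\}$ from this class meet the cell. The corresponding $\phi_j$ are comparable on the cell, so each has $p_j\le C/N$ there. Together they contribute at most $C\kappa\sigma$. Summing over cells and classes proves the claim when the constant in $\kappa$ is small.

The range $x\le R$ therefore contributes at least $cR/\log^2m$ to (8).

*The range $x>R$.* Only terms with $\mu_j\ge t$ can contribute negatively. For these,

$$\xi(\mu_j)-\xi(x)\le\frac{1-\eta(x)}{f(\mu_j)},\qquad 1-\eta(x)\le\min\Big(1,\frac{x-\mu_j}{R+\lambda-\mu_j}\Big).$$

If $\sigma_j\le\lambda/4$, then (1) and (4) bound the negative contribution by

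$$\frac{w_j}{f(\mu_j)(R+\lambda-\mu_j)}\le C\int_{t-1}^{R+\lambda/2}\frac{p_j\,dx}{R+\lambda-x}.$$

These bounds sum to at most $C\log R$.

For the other terms, $f(x)/f(\mu_j)\le e^{-cR(x-\mu_j)}$, and hence $(x-\mu_j)f(x)/f(\mu_j)\le(C/R)e^{-cR(x-R)}$. Their total negative contribution is at most $C/(\lambda R)^2\le C$.

Thus $R\le C\log^2m\,\log(mR)$, and so $R\le L$. ∎

Fix $T$ with $2\le T\le L$, such that all means lie in $(-T/2,T/2)$ and $\int_{|x|>T}(f+g)(1+x^2)\le1/m$. Put $h=m^{-1/100}$. Call a term *wide* if $\sigma_j>h$, and *narrow* otherwise.

By (6), $\log g$ varies by at most 1 on subintervals of $[-T,T]$ of length $1/L$. Since $\int g=1$, it follows that $g\le L$ and $\nu\ge e^{-L}$ on $[-T,T]$. For $|\mu|\le T$ and $\sigma\le h$, (6) also gives

$$|\nu(x)/\nu(\mu)-1|\le Lh^{1/4}\quad\text{if }|x-\mu|\le\sqrt h, \tag{9}$$

$$\int_{|x-\mu|>\sqrt h}\phi(x;\mu,\sigma^2)(1+|q|)e^{L(1+x^2)}dx\le1/m. \tag{10}$$

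For (10), note that the normal density is at most $Ch^{-1/2}e^{-(x-\mu)^2/4h^2}$ on this range, and that $1/h$ exceeds every $L$.

*Lemma 4.* If at most $m^{3/4}$ terms are wide, then $\|f-g\|_1\le Lh^{1/4}$.

*Proof.* Let $\psi=\operatorname{sign}(f-g)$ and

$$\zeta(x)=\frac1{f(x)}\int_{-\infty}^xf\cdot\Big(\psi-\int f\psi\Big).$$

The tail condition on $s$ gives $|\zeta|\le C$. Since $\zeta'+s\zeta=\psi-\int f\psi$, also $|\zeta'|\le C(1+|x|)$. Integration by parts gives

$$\|f-g\|_1=-\int g(\zeta'+s\zeta)=\int g\zeta q=\frac1m\sum_j\int\phi_j\zeta q .$$

For a wide term the integral is at most $Lh^{-1/2}$, by (6) and the Cauchy–Schwarz inequality on unit intervals. The wide terms together contribute at most $Lm^{-1/4}h^{-1/2}$.

For a narrow term, (1) gives $\int\phi_j\nu q=0$, so

$$\int\phi_j\zeta q=\int\phi_jq\,\{\zeta(x)-\zeta(\mu_j)\nu(x)/\nu(\mu_j)\}\,dx .$$

By (9), the braces are at most $Lh^{1/4}$ in absolute value when $|x-\mu_j|\le\sqrt h$. By (10), the remaining range contributes at most $1/m$. The narrow terms therefore contribute at most $Lh^{1/4}\int_{-T}^Tg|q|+1/m\le Lh^{1/4}$. ∎

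We now turn to the wide terms. The next lemma is the only place where local maximality is used. It rests on the following result of Kane (reference [16], Theorem 4).

> Let $\omega$ be a Borel probability measure on a path-connected space. Let $V$ be an $M$-dimensional space, $M\ge1$, of bounded continuous functions of $\omega$-mean zero. Suppose that $\sup P\le K|\inf P|$ for all $P\in V$. Then for every integer $N>(M-1)(K+1)$ there are $N$ points, not necessarily distinct, over which every $P\in V$ sums to zero.

*Lemma 5.* At a local maximum, a term of order $r$ is repeated at most $Cr^7$ times. The same holds for $\ell_n$, with orders computed from $\hat Q_j$.

*Proof.* Define polynomials $H_k$ by $\sum_kH_k(a,t)\theta^k/k!=e^{a\theta-t\theta^2/2}$. They solve $P_t+\frac12P_{aa}=0$, and

$$\phi\big(x;\mu_j+\varepsilon\sigma_ja,\ \sigma_j^2(1-\varepsilon^2t)\big)=\phi_j(x)\sum_k\frac{\varepsilon^k}{k!}H_k(a,t)He_k(z_j). \tag{11}$$

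The curve $\Gamma(u)=(ue^{-u^2/2},e^{-u^2})$, $u\in\mathbb R$, together with the origin, bounds the convex body $\{a^2\le t\log(1/t)\}$. Give $\Gamma$ the probability measure $\omega(du)=u^2\phi(u;0,1)\,du$.

Then $\int H_k\,d\omega=0$ for $k\ge1$, which is the mean value property of the heat equation.[17] To check it, note that $H_k(\Gamma(u))=e^{-ku^2/2}He_k(u)$. Odd $k$ are immediate. For even $k$, let $U$ be centered normal with variance $v=1/(k+1)$. Then

$$EU^2He_k(U)=v\,(k-1)!!\,(v-1)^{k/2-1}(v-1+vk)=0 .$$

Let $P\in\operatorname{span}(H_0,\dots,H_r)$ satisfy $P\ge0$ on $\Gamma$, with supremum $M$ there. By the maximum principle, $0\le P\le M$ on the convex body. Markov's inequality for convex bodies[18] then gives $|\nabla P|\le Cr^2M$ on it. Hence $P\ge M/2$ on an arc of length $c/r^2$.

An arc of length $\epsilon$ has $\omega$-measure at least $c\epsilon^3$. This is because the density of $\omega$ with respect to arc length is at least $c\min(1,u^2)$. Thus

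$$\sup_\Gamma P\le Cr^6\int P\,d\omega. \tag{12}$$

The maximum principle also shows that $H_0,\dots,H_r$ are linearly independent on $\Gamma$. So there is $P_0$ in their span with $\int P_0H_k\,d\omega=1\{k=r\}$ for $0\le k\le r$. Choose $\kappa\ne0$ with the sign of $E_jHe_r(z_j)$, and so small that $\omega'=(1+\kappa P_0)\omega\ge\omega/2$.

Apply (12) to $P-\inf P$. It shows that the elements of the span with $\omega'$-mean zero satisfy Kane's hypothesis with $K=Cr^6$. For every $N>Cr^7$ we obtain points $(a_i,t_i)$ with

$$\frac1N\sum_{i=1}^NH_k(a_i,t_i)=\kappa\,1\{k=r\},\qquad1\le k\le r .$$

Suppose that the term occurs $N$ times, and move the copies as in (11), using these points. The first $r-1$ derivatives of $g$ in $\varepsilon$ vanish at $\varepsilon=0$, and so do those of $\ell$. The $r$th derivative of $\ell$ is $N\kappa w_jE_jHe_r(z_j)>0$. So $g$ is not a local maximum. The argument for $\ell_n$ is identical. ∎

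The next lemma is a form of Sturm's classical theorem.[19] We include a proof of the version we need.

*Lemma 6.* Let $u$ be a real analytic solution of $u_v=\frac12u_{\mu\mu}$ near $[a,b]\times[v_0,v_1]$, not identically zero on any horizontal line. Suppose that $u$ has $N_1$ zeros on the bottom side, counted with multiplicity, and $N_2,N_3<\infty$ zeros on the vertical sides. Let $k_i\ge2$ be the multiplicities in $\mu$ of its multiple zeros in the interior. Then

$$\sum_i(k_i+1)/2\le N_1+N_2+N_3 .$$

*Proof.* Near a zero $(\mu,v)$ of multiplicity $k$, the function $u(\mu+x,v+t)$ is a nonzero multiple of $H_k(x,-t)$ plus terms of higher weight, where $x$ has weight 1 and $t$ has weight 2. By Rouché's theorem it has exactly $k$ complex zeros near $x=0$. These are asymptotic to $\sqrt{-t}$ times the roots of $He_k$, which are real and simple.

For small $t<0$ the $k$ zeros are therefore real and simple. For small $t>0$ exactly $k\bmod2$ of them are real. In particular, multiple zeros are isolated.

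As $v$ increases, the number of zeros in $(a,b)$ starts at no more than $N_1$ and rises by at most one at each zero on a vertical side. At an interior multiple zero it falls by $k-(k\bmod2)\ge(k+1)/2$. It cannot become negative. ∎

*Lemma 7.* If the orders of the distinct wide terms sum to at least $6h^{-7}$, then $\|f-g\|_1\le Lh^{1/4}$.

*Proof.* Let the widest term have mean $\mu_*$ and variance $1/\beta_*$, so that $1/L\le\beta_*\le L$. For some $c_1>0$,

$$\nu(x)\le Lm\exp\{\beta_*(x-\mu_*)^2/2-c_1x^2\}.$$

Hence

$$F(\mu,\beta)=\partial_\mu\int e^{-\beta(x-\mu)^2/2}\nu(x)\,dx$$

is holomorphic for $\mu\in\mathbb C$ and $\operatorname{Re}\beta>\beta_*-2c_1$. It is bounded by $M=\exp(Lh^{-4})$ when $|\mu|\le10T$, $|\beta|\le3h^{-2}$ and $\operatorname{Re}\beta\ge\beta_*-c_1$.

Put $u(\mu,v)=D_\mu(\mu,v)=(2\pi v)^{-1/2}F(\mu,1/v)$. This does not vanish identically on a horizontal line, since $\nu$ is not constant. By (2), it has a zero of multiplicity $r_j-1$ at $(\mu_j,\sigma_j^2)$.

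We apply Lemma 6 with $v_0=h^2$, with $v_1$ just above $1/\beta_*$, and with $a\in[-T-1,-T]$, $b\in[T,T+1]$. Put $N=h^{-7}$. There are two cases.

*Case 1: for some $a$ and some $b$, both vertical sides carry fewer than $N$ zeros.* Then the bottom carries at least $N$. Divide $F(\cdot,h^{-2})$ by the corresponding Blaschke factors of the disc $|\mu|\le10T$. This gives $|F(\mu,h^{-2})|\le M2^{-N}$ on $[-T,T]$.

*Case 2: for every $\mu$ in one of the two unit intervals, $F(\mu,\cdot)$ has at least $N$ zeros in $[1/v_1,h^{-2}]$.* Use the disc with diameter $[\beta_*-c_1,2h^{-2}]$. The zeros are at distance at least $c_1/2$ from its boundary, so each Blaschke factor has modulus at most $1-ch^2$ at $\beta=h^{-2}$. Hence $|F(\mu,h^{-2})|\le Me^{-cNh^2}$ on that unit interval.

Seen from $[-T,T]$, this interval has harmonic measure at least $c/\log T$ in the disc $|\mu|\le10T$. The two-constants theorem[20] gives $|F(\mu,h^{-2})|\le Me^{-Nh^2/L}$ on $[-T,T]$.

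In both cases $D(\mu,h^2)=D_0+O(1/m)$ on $[-T,T]$, for a constant $D_0$. By (9) and (10), also

$$D(\mu,h^2)=\nu(\mu)(1+O(Lh^{1/4}))+O(1/m).$$

Multiplying by $g$ and integrating over $[-T,T]$ gives $D_0=1+O(Lh^{1/4})$. Hence $\nu=1+O(Lh^{1/4})$ on $[-T,T]$, and the lemma follows. ∎

**Theorem 1.** There is $m_0=m_0(c_0,C_0)$ such that, for every $f\in\mathscr F$ and $m\ge m_0$, every local maximum $g$ of $\ell$ over mixtures of $m$ equally weighted normal terms, with free means and variances, satisfies

$$J(f,g)\le m^{-1/500}.$$

More generally, the bound holds at every stationary point at which each term, of order $r$ say, is repeated at most $m^{1/4}r^7$ times. In particular it holds at every stationary point with distinct terms.

*Proof.* We may assume $g\ne f$. By Lemma 5 it suffices to prove the second statement. If Lemma 7 does not apply, the number of wide terms is at most $m^{1/4}(6h^{-7})^7\le m^{3/4}$, and Lemma 4 applies. In either case $\|f-g\|_1\le Lm^{-1/400}$.

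Where $\nu>1$ we have $f\log\nu\le(f-g)(1+\log\nu)$, and $\log\nu\le L(1+x^2)$ by (6). Splitting the integral at $|x|=T$ gives $J(f,g)\le L\|f-g\|_1+L/m$. ∎

*Corollary 1.* Let $f\in\mathscr F$, and choose any constraints $0<\delta_m<\gamma_m<\infty$ and $\tau_m<\infty$. If $m=m_n\to\infty$ slowly enough, then almost surely $J(f,g)\to0$, uniformly over all unconstrained local maxima $g$ of $\ell_n$ that have equal weights and lie in $S_m^3$.

*Proof.* Fix a large $m$. By compactness, it suffices to consider a sequence of such maxima whose parameters converge to those of some $g\ne f$. The uniform strong law shows that $g$ is stationary for $\ell$.

Take a term of $g$ of order $r$. Surround it by a small rectangle such that $D_\mu$ has no zero on the vertical sides and exactly $r-1$ simple zeros on the bottom. The sample gradient functions converge to $D$ on this rectangle, together with their derivatives. This again follows from the uniform strong law, since the integrands have an envelope $Ce^{\epsilon x^2}$ with $\epsilon$ as small as we please. So the sample gradient functions eventually have the same boundary zero counts.

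By Lemma 6, the orders of the distinct sample terms in the rectangle sum to at most $2r$. By Lemma 5, the term of $g$ is then repeated at most $C(2r)^7$ times, and Theorem 1 applies to $g$.

Thus the supremum of $J$ over the sample maxima has upper limit at most $m^{-1/500}$, almost surely. Choose $n_m$ so that it stays below $2m^{-1/500}$ for all $n\ge n_m$, except with probability $2^{-m}$. Take $m_n\to\infty$ with $n\ge n_{m_n}$ and apply the Borel–Cantelli lemma. ∎

We now pass to $\mathbb R^d$, and to an explicit number of terms. Example 2 below shows why we use neighborhoods of positive radius.

Call a mixture with all $\Sigma_j\succeq\delta I$ *$(\delta,\rho)$-stable* if $\ell_n$ cannot be increased by replacing the parameters of one term by $(\mu',\Sigma')$, where

$$\Sigma'\succeq\delta I,\qquad|\Sigma_j^{-1/2}(\mu'-\mu_j)|\le\rho,\qquad\|\Sigma_j^{-1/2}\Sigma'\Sigma_j^{-1/2}-I\|\le\rho .$$

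The move is measured against the term's own spread. The other terms and all the weights stay fixed.

**Theorem 2.** Let $f$ be a density on $\mathbb R^d$ with $\sqrt f\in H^1$, so that its Fisher information $\mathcal I$ is finite, and with finite moments of all orders. Fix $\beta>0$ and $C_1<\infty$. Let $\delta_n,\rho_n\to0$, with $\log\delta_n$ and $\log\rho_n$ both $o(\log n)$. Let $\mathscr M_n$ be the set of $(\delta_n,\rho_n)$-stable mixtures with

$$m\le n^{1-\beta},\qquad n^{-1}\le\pi_j\le n^{-\beta},\qquad\ell_n(g)\ge-C_1 .$$

Then, almost surely,

$$\sup_{g\in\mathscr M_n}\|g^+-f\|_1\to0 .$$

*Proof.* Write $\delta=\delta_n$, $s=\nabla f/f$ and $y=\nabla g/g$. All estimates below are uniform over $\mathscr M_n$.

*(i) Range.* By the moment assumption there is $R=n^{o(1)}$, $R\ge1$, with $\int_{|x|>R}f(1+|x|^2)\le n^{-3}$. Almost surely, for large $n$, all observations lie in the ball $|x|\le R$.

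Stability implies the first-order conditions for each term. Thus $\mu_j$ is the mean of $\hat Q_j$, and each eigenvalue of $\Sigma_j$ above $\delta$ is the variance of $\hat Q_j$ along its eigenvector. Hence

$$|\mu_j|\le R,\qquad\delta I\preceq\Sigma_j\preceq R^2I,\qquad\sum_j\hat w_j\operatorname{tr}\Sigma_j\le d\delta+P_n|x|^2. \tag{13}$$

*(ii) Sampling error.* Consider the functions $\Delta g/g$ and $\sum_jc_jp_je^{i\xi_j\cdot z_j}$, where $|c_j|\le1$, $|\xi_j|\le\log n$, and the means and covariances satisfy the first two bounds in (13).

These functions have $O(m)$ parameters. On the ball they are bounded by $n^{o(1)}$ and are Lipschitz in the parameters with constant $n^{O(1)}$. Outside the ball they are bounded by $n^{o(1)}(1+|x|^2)$.

Apply Hoeffding's inequality on a net of size $n^{O(m)}$. Since $m\le n^{1-\beta}$, the sample and population means of these functions differ by $o(1)$ uniformly, almost surely. In particular,

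$$\sum_j\sup_{|\xi|\le\log n}\big|\hat w_j\hat E_je^{i\xi\cdot z_j}-w_jE_je^{i\xi\cdot z_j}\big|\to0. \tag{14}$$

*(iii) Regularity.* Adding $tI$ to one covariance is an allowed move for small $t>0$. Summing the resulting derivatives at $t=0$ over $j$ gives $P_n(\Delta g/g)\le0$. By (ii) and integration by parts,

$$\int f(|y|^2-s\cdot y)=\int f\,\Delta g/g\le1 .$$

Since $|y-s|^2\le2(|y|^2-s\cdot y)+|s|^2$, we obtain

$$\sum_jw_jE_j|y-s|^2=\int f|y-s|^2\le\mathcal I+2. \tag{15}$$

*(iv) Most terms have close neighbors.* Divide the parameter range in (13) into $n^{o(1)}$ cells, such that two normal densities from one cell are within a factor 2 of each other on the ball. Call a term *isolated* if its cell has total weight less than $n^{-\beta/2}$. Every other term has $p_j\le2n^{-\beta/2}$ on the ball.

The isolated terms together contribute at most $n^{-\beta/2+o(1)}$ to $g$ at any point. Also $g\le n^{o(1)}$ and $\ell_n(g)\ge-C_1$, so $P_n\log^+(1/g)=o(\log n)$. Hence $P_n\{g<n^{-\beta/4}\}\to0$. It follows that the $\hat w_j$ of the isolated terms sum to $o(1)$.

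*(v) Moments.* Let term $j$ not be isolated, and work in an eigenbasis of $\Sigma_j$. Let $z'$ consist of the $k$ coordinates of $z_j$ whose eigenvalues are at least $2\delta$. We claim that, for each fixed multi-index $\alpha\ne0$,

$$\hat E_jHe_\alpha(z')\to0. \tag{16}$$

Put $\epsilon=\min(\rho_n,\sqrt\delta/2R)$ and $t=\epsilon^2/\log^2n$. Both are $n^{-o(1)}$, and $\epsilon|z'|\le1$ on the ball.

For $|u|\le\epsilon$, change the term so that $z'$ has law $N(u,(1-t)I)$ in place of $N(0,I)$. This move is allowed. It multiplies $\phi_j$ by a density ratio $\Lambda_u(z')$, which is bounded by a constant on the ball. Stability gives

$$P_n\log\{1+p_j(\Lambda_u-1)\}\le0.$$

Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, it follows that

$$U(u):=\hat E_j\Lambda_u\le1+\eta\quad\text{for }|u|\le\epsilon,\qquad\eta=Cn^{-\beta/2}. \tag{17}$$

Let $V$ be standard normal in $\mathbb R^k$. Tilting its law by $\Lambda_{\sqrt tV}(z')$ gives $N(\sqrt t\,z',(1-t)I)$. Therefore

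$$EU(\sqrt tV)=1,\qquad E\{U(\sqrt tV)He_\alpha(V)\}=t^{|\alpha|/2}\hat E_jHe_\alpha(z').$$

Let $B=\sup_{|V|\le\log n}|He_\alpha(V)|=n^{o(1)}$. Multiply (17), at $u=\sqrt tV$, by $B\pm He_\alpha(V)\ge0$, and integrate over $|V|\le\log n$. Both the original and the tilted laws have Gaussian tails, so the omitted range contributes $O(1/n)$. We obtain

$$t^{|\alpha|/2}|\hat E_jHe_\alpha(z')|\le\eta B+O(1/n).$$

Since $t=n^{-o(1)}$, this proves (16).

*(vi) Conclusion.* Suppose that $\|g^+-f\|_1\ge\varepsilon>0$ along a subsequence. By (14), $\sum|\hat w_j-w_j|\to0$. Since $f=\sum w_jQ_j$, eventually $\sum w_j\|Q_j-\phi_j\|_1\ge\varepsilon/2$. The terms with $\|Q_j-\phi_j\|_1\ge\varepsilon/4$ then have total $w_j$ at least $\varepsilon/8$.

By (iv), (13)–(15) and Markov's inequality, we can select one of these terms for each $n$ so that:

* it is not isolated;
* $\operatorname{tr}\Sigma_j$ and $E_j|y-s|^2$ remain bounded;
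* the characteristic functions of $z_j$ under $Q_j$ and $\hat Q_j$ differ by $o(1)$ on bounded sets.

Let $\gamma$ be the standard normal law. Let $\chi^2$, with $\chi\ge0$, be the density of $z_j$ under $Q_j$ relative to $\gamma$, in the eigenbasis. It is proportional to $\nu(\mu_j+\Sigma_j^{1/2}z)$. If $\lambda_i$ are the eigenvalues of $\Sigma_j$, then

$$\int\chi^2d\gamma=1,\qquad\int(\partial_i\chi)^2d\gamma\le\tfrac14\lambda_iE_j|y-s|^2 .$$

The embedding of $H^1(\gamma)$ in $L_2(\gamma)$ is compact, as Hermite expansion shows. Along a further subsequence, each $\lambda_i$ converges and $\chi\to\chi_\infty$ in $L_2(\gamma)$.

The limit does not depend on the coordinates for which $\lambda_i\to0$. The remaining coordinates eventually belong to $z'$. By (16) and the method of moments, their limiting law is standard normal. Hence $\chi_\infty=1$, and $\|Q_j-\phi_j\|_1=\int|\chi^2-1|\,d\gamma\to0$. This contradicts the choice of $j$. ∎

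*Note 1:* Theorem 2 includes equal weights with $n^\beta\le m\le n^{1-\beta}$. The weights may also be fitted within the stated bounds. The likelihood condition holds, for a suitable $C_1$, throughout any ascent started with all terms equal to $N(0,I)$. The constrained global maximum also belongs to $\mathscr M_n$ for such $C_1$, so the theorem is not vacuous.

*Note 2:* Reference [1] asks that all local maxima have likelihood within a fixed ratio of the largest, in order to deduce consistency. We prove consistency directly and make no claim about that ratio.

## 4. EXAMPLES

The first example shows that Theorem 1 fails when the weights are free, as they are in $S_m^4$.

**Example 1.** *There are a three-term normal mixture $f$ and a constant $c>0$ with the following property. For every $m\ge2$, $\ell$ has a local maximum over weights, means and variances that has $m$ distinct terms of positive weight and $J(f,g)\ge c$.*

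*Proof.* Let $f=\frac12f_0+\frac12\phi(\cdot\,;R,1)$, where $f_0$ is the equal mixture of $N(\pm100,1)$ and $R$ is large. Let $\theta_0=(0,10001)$ be the mean and variance of $f_0$.

Maximize $\ell$ with free weights, with $\theta_1=(\mu_1,\sigma_1^2)$ in the closed unit disc about $\theta_0$, and with all other terms in

$$\Omega=\{|\mu-R|\le R/4,\ 0<\sigma\le R/4\}.$$

The maximum is attained, by the argument at the end of Section 2. We show that it is interior.

Terms in $\Omega$ are at most $C/R$ on $|x|\le R/2$. The mass of $g$ on $|x-R|\le R/2$ is at most $1-\pi_1+o(1)$. Let $R\to\infty$, with $m$ arbitrary, along a sequence on which $(\pi_1,\theta_1)$ converges. Fatou's lemma and Jensen's inequality give, at the limiting values,

$$\limsup\ell(g)\le\tfrac12\int f_0\log(\pi_1\phi_1)+\tfrac12\log(1-\pi_1)-\tfrac14\log(2\pi e).$$

The right side is uniquely maximized at $(\frac12,\theta_0)$. The feasible mixture $\frac12\phi(\cdot\,;\theta_0)+\frac12\phi(\cdot\,;R,1)$ has likelihood at least this maximum. So, uniformly in $m$,

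$$\pi_1\to\tfrac12,\qquad\theta_1\to\theta_0,\qquad J(f,g)\to\tfrac12J\big(f_0,\phi(\cdot\,;\theta_0)\big)>0 .$$

Consider a term $j\ge2$ of positive weight. Optimality of the weights gives $D(\mu_j,\sigma_j^2)=1$, so $Q_j=\phi_j\nu$. For $|x-R|\ge R/20$,

$$\nu\le3f/\phi_1\le Ce^{-x^2/4}+Ce^{-(x-R)^2/3}.$$

Hence $E_j(x-R)^2\le R^2/400+CR$. For large $R$, the mean and standard deviation of $Q_j$ therefore lie in the interior of $\Omega$. Moving the term to these values is an EM step, which increases $\ell$ strictly unless the term is already there. So the term is interior.

Suppose that some term had weight zero, or that two terms coincided. Then a spare term could be placed anywhere in $\Omega$, and so $D\le1$ on $\Omega$. Equality holds at an interior point. By the strong maximum principle, $D=1$ at all points of $\Omega$ with smaller variance. This forces $\nu\equiv1$, which is false. The maximum is therefore interior, with distinct terms. ∎

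The second example shows that Theorem 1, whose constants are uniform over $\mathscr F$, has no analogue for exact local maxima in the plane.

**Example 2.** Let $f_1$ be the mixture of $N(-\sqrt{3/2},\frac12)$, $N(0,\frac12)$ and $N(\sqrt{3/2},\frac12)$ with weights $\frac16,\frac23,\frac16$. Its first four moments are those of $N(0,1)$. Put

$$g_2=\frac1m\sum_{j=1}^m\phi(\cdot\,;j/m,1),\qquad f=f_1\otimes g_2,\qquad g=\phi(\cdot\,;0,1)\otimes g_2 .$$

The target depends on $m$, but both of its factors stay in one class $\mathscr F$. *For every $m$, $g$ is a strict local maximum of $\ell$ among equally weighted mixtures with free means and covariance matrices, and $J(f,g)$ is a positive constant independent of $m$.*

*Proof.* The ratio $\nu=f_1(x_1)/\phi(x_1;0,1)$ depends only on $x_1$. The first and second parameter derivatives of $\phi_j$ are combinations of $\partial_x^\alpha\phi_j$ with $1\le|\alpha|\le4$. Each of these integrates to zero against $\nu$: by integration over $x_2$ if $\alpha_2>0$, and by the moment matching otherwise.

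So the gradient of $\ell$ vanishes, and its Hessian is $-\int f\,(\partial g/g)(\partial g/g)^{\mathsf T}$. This is negative definite, because the first parameter derivatives of distinct normal densities are linearly independent. Finally, $J(f,g)=J(f_1,\phi(\cdot\,;0,1))>0$. ∎

## 5. DISCUSSION

Individual variances were introduced in reference [1] to adapt to local smoothness. They also affect the optimization. The gradient function solves the heat equation in the parameters, so by the maximum principle it cannot hold a cluster of light terms at an interior maximum. Terms can therefore remain only where they fit well or where they are narrow. In the narrow directions, stationarity already forces the fit to be regular.

The terms must be light for this to work. In Example 1 a single heavy term covers two clusters, while every added term is spent elsewhere. Adding terms does not guarantee good local maxima unless the weights are also controlled.

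The results have limits. The exponent in Theorem 1 has not been optimized. Corollary 1 gives no explicit growth rate for $m$. Theorem 2 gives one, but it needs a positive radius and a final update of the weights, and it provides no rate of convergence. Both theorems describe the points at which a local search may stop. Neither bounds the time taken to reach such a point, and neither analyzes the one-pass recursion of reference [1]. We also leave open the case of equal weights with a single fitted variance.
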